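# A Short Proof of Prescribed-Rate Convergence for Single-Integrator Leader-Follower Formations under Bearing Persistence of Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Bouazza, Tang, Berkane and Hamel: a bearing controller with Riccati gains exponentially stabilizes an acyclic leader-follower formation of single integrators, and its gains stay bounded. As in the original proof, the desired bearings are persistently exciting (PE), the desired edge lengths are bounded away from zero, and neighbors do not collide. One energy identity shows that the bearing mismatch is square integrable, which bounds a follower's gain before its convergence is known. No stability theorem for time-varying or cascaded systems is needed. The estimates are uniform in the initial time and over compact sets of initial data. They hold at every rate below the smallest forgetting parameter.

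## I. Introduction

Bearing-based formation control steers a group of agents to a geometric pattern using the directions in which they see one another. Constant bearings can determine the pattern only up to translation and scale. Controllers for that setting were given by Zhao and Zelazo [2] for undirected graphs and by Trinh *et al.* [3] for leader-first follower graphs. Tang *et al.* [4], [5] showed that the scale is also recovered when the desired bearings are persistently exciting, with a guaranteed rate that depends on the level of excitation.

More recently, Bouazza *et al.* [1] replaced the constant gains by solutions of a Riccati equation with a forgetting parameter $\lambda_i$. Their main result [1, Theorem 1] states that the gains remain bounded and that the formation error is uniformly exponentially stable, and its proof gives rates set by the $\lambda_i$. The difficulty is that excitation is assumed for the *desired* bearings, whereas the gains are driven by the *measured* ones.

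The proof in [1] establishes convergence twice. It bounds the error and invokes a lemma of Loría and Panteley [6, Lemma 5] to obtain exponential convergence at an unspecified rate. It then deduces that the measured bearings are eventually PE, bounds the gain, and returns to the Lyapunov function for the prescribed rate. This is done for unforced subsystems in the cases $i=2$, $i=3$ and $i\ge4$, which are joined by a cascade argument.

In this paper, each gain is bounded first, directly along the coupled dynamics. Convergence then follows by integrating a constant-coefficient linear equation. The preliminary error bound, the first convergence proof, the lemma of [6], the case distinction and the stability argument for cascades all disappear. The shorter argument also needs no upper bound on the desired distances, and it improves the exponent of an unforced follower from $\lambda_i/2$ to the exact value $\lambda_i$.

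The ingredients are classical, and each is derived below where it is used. That PE survives a square-integrable perturbation is a standard idea in adaptive control; see Boyd and Sastry [7] and [8, Ch. 2]. The unforced form of identity (11) is well known for least-squares estimators [9, Ch. 8], [10], and is used in [1] to bound the error of the first follower. Identity (12) is a completion of squares of the kind used in deterministic filtering [11]. The storage function, the formula for the inverse gain and the symmetry of the bearing projections also appear in [1]. The contribution here is to combine these facts so that no preliminary convergence result is required.

Sections II and III fix the notation and the closed loop. Section IV contains the complete proof. Section V explains why the double-integrator extension in [1] is not included, Section VI gives two examples concerning the formulation of the theorem, and Section VII concludes.

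## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $I$ for the identity, and $\preceq$ for the semidefinite order on symmetric matrices. For a unit vector $y\in\mathbb R^3$, the matrix $\pi_y:=I-yy^\top$ is the orthogonal projector onto $y^\perp$. In particular, $u^\top\pi_yu=\|\pi_yu\|^2\le\|u\|^2$.

### B. Persistence of excitation

A matrix function $Q(t)\succeq0$ is *PE with constants* $\delta,\mu>0$ if

$$
\int_t^{t+\delta}Q(\tau)\,d\tau\succeq\mu\delta I\qquad\text{for all }t\ge0. \tag{1}
$$

By adding consecutive windows, (1) also holds with $\delta$ replaced by any positive integer multiple of $\delta$.

### C. Leader-follower graphs

There are $n\ge2$ agents. Agent $1$ is the leader and senses no one. Each follower $i\ge2$ senses a nonempty set of neighbors $\mathcal N_i\subseteq\{1,\dots,i-1\}$, and the pairs $(i,j)$ with $j\in\mathcal N_i$ are the edges. We put $m_i:=|\mathcal N_i|$. Every sum $\sum_j$ runs over $\mathcal N_i$.

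## III. Problem Description

Agent $i$ has position $p_i\in\mathbb R^3$, dynamics $\dot p_i=v_i$, and a continuously differentiable desired trajectory $p_i^\star$ with velocity $v_i^\star$. Let $p_{ij}:=p_j-p_i$, which is the sign convention of the error system [1, Eq. (5)]. On the edges, define

$$
y_{ij}:=\frac{p_{ij}}{\|p_{ij}\|},\qquad \pi_{ij}:=\pi_{y_{ij}},\qquad Q_i:=\sum_j\pi_{ij}.
$$

A star marks the corresponding quantity for the desired formation. The leader applies $v_1=v_1^\star$. From an initial time $t_0\ge0$, each follower applies the controller of [1]:

$$
v_i=v_i^\star-M_i\sum_j\pi_{ij}p_{ij}^\star, \tag{2}
$$

$$
\dot M_i=\lambda_iM_i-M_iQ_iM_i,\qquad M_i(t_0)\succ0,\quad\lambda_i>0. \tag{3}
$$

The goal is to show that the edge errors $\tilde p_{ij}:=p_{ij}-p_{ij}^\star$ decay exponentially. We measure errors relative to the leader:

$$
x_i:=\tilde p_{i1},\qquad x_1=0,\qquad x:=\operatorname{col}(x_2,\dots,x_n).
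$$

Then $\tilde p_{ij}=x_i-x_j$, and $x_i$ is the sum of the edge errors along any path from $i$ to the leader. Hence $\|x\|$ is equivalent to the norm of the stacked edge errors. Since $\pi_{ij}p_{ij}=0$, we have

$$
\pi_{ij}p_{ij}^\star=\pi_{ij}(x_j-x_i). \tag{4}
$$

## IV. First-Order Bearing Leader-Follower Formation Control

**Assumption 1.** For each follower $i$, the matrix $Q_i^\star$ is PE with constants $\delta_i,\mu_i$.

**Assumption 2.** The measured bearings remain defined: $p_{ij}(t)\ne0$ on every edge for all $t\ge t_0$.

**Assumption 3.** There is $d>0$ such that $\|p_{ij}^\star(t)\|\ge d$ on every edge for all $t\ge0$.

**Remark 1.** Assumptions 1 and 2 are the standing assumptions of [1]. Assumption 3 is made there inside the proof, at Eq. (15) and in the later definitions of $\gamma_i$. Section VI shows that the theorem is false if it is omitted.

Along a solution, define

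$$
\Sigma_i(t):=e^{-\lambda_i(t-t_0)}M_i(t_0)^{-1}+\int_{t_0}^te^{-\lambda_i(t-\tau)}Q_i(\tau)\,d\tau\succ0. \tag{5}
$$

Differentiation shows that $\Sigma_i^{-1}$ solves (3). By uniqueness, $M_i=\Sigma_i^{-1}$, so the gain is well defined and positive definite. Using $\dot x_i=v_i^\star-v_i$ and (4), the closed loop becomes

$$
\dot\Sigma_i=-\lambda_i\Sigma_i+Q_i,\qquad \Sigma_i\dot x_i=-Q_ix_i+\sum_j\pi_{ij}x_j. \tag{6}
$$

The next lemma bounds the gain in terms of the integral of the *bearing mismatch*

$$
w_i:=\sum_j\|\pi_{ij}p_{ij}^\star\|^2 .
$$

The integral need not be small.

**Lemma 1.** *Let Assumptions 1–3 hold, and let $r\ge1$ and $B\ge0$. Choose an integer multiple $T$ of $\delta_i$ with $\mu_iT\ge2+2B/d^2$. If $r^{-1}I\preceq M_i(t_0)\preceq rI$ and $\int_{t_0}^tw_i\,d\tau\le B$, then*

$$
\underline m_iI\preceq M_i(t)\preceq\overline m_iI, \tag{7}
$$

*where $\underline m_i:=(r+m_i/\lambda_i)^{-1}$ and $\overline m_i:=re^{\lambda_iT}$.*

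*Proof.* 1) Lower bound: Since $Q_i\preceq m_iI$, formula (5) gives $\Sigma_i(t)\preceq(r+m_i/\lambda_i)I$.

2) Upper bound: Unit vectors $y,y^\star$ satisfy $\|\pi_{y^\star}y\|^2=1-(y^\top y^\star)^2=\|\pi_yy^\star\|^2$. For a unit vector $u$, applying $\pi_{y^\star}$ to $u=\pi_yu+(y^\top u)y$ therefore gives

$$
\|\pi_{y^\star}u\|\le\|\pi_yu\|+\|\pi_yy^\star\|.
$$

Take $y=y_{ij}$ and $y^\star=y_{ij}^\star$, square, and sum over $j$. Since $\|\pi_{ij}y_{ij}^\star\|\le\|\pi_{ij}p_{ij}^\star\|/d$, we obtain

$$
Q_i^\star\preceq2Q_i+\frac{2w_i}{d^2}I. \tag{8}
$$

If $t\ge t_0+T$, integrating (8) yields

$$
\int_{t-T}^tQ_i\,d\tau\succeq\Big(\frac{\mu_iT}{2}-\frac{B}{d^2}\Big)I\succeq I,
$$

so the second term of (5) is at least $e^{-\lambda_iT}I$. If $t<t_0+T$, the first term of (5) is at least $r^{-1}e^{-\lambda_iT}I$. In both cases $M_i(t)\preceq re^{\lambda_iT}I$. ∎

To state the rates, set $\Lambda_1:=\infty$ and $\Lambda_i:=\min\{\lambda_i,\min_{j\in\mathcal N_i}\Lambda_j\}$. Thus $\Lambda_i$ is the smallest forgetting parameter on the paths from $i$ to the leader. The following is [1, Theorem 1] with explicit quantifiers and improved rates.

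**Theorem 1.** *Consider the controller (2)–(3) under Assumptions 1–3. Fix $r\ge1$ and $\rho>0$. For each follower $i$ with $\Lambda_i>\rho$, there are constants $\underline m_i,\overline m_i,C_i>0$ with the following property. Every solution starting at any $t_0\ge0$ with*

$$
\|x(t_0)\|\le r,\qquad r^{-1}I\preceq M_k(t_0)\preceq rI\quad(k=2,\dots,n)
$$

*satisfies (7) for all $t\ge t_0$, and*

$$
\|x_i(t)\|\le C_ie^{-\rho(t-s)}\|x(s)\|\qquad\text{for all }t\ge s\ge t_0. \tag{9}
$$

*In particular, all gains are uniformly bounded and uniformly positive definite, and the equilibrium $\tilde p_{ij}=0$ is uniformly exponentially stable at every rate $\rho<\min_k\lambda_k$, on every such set of initial data.*

*Proof.* Let $V_i:=x_i^\top\Sigma_ix_i\ge0$. From (6),

$$
\frac{d}{dt}(\Sigma_ix_i)=-\lambda_i\Sigma_ix_i+\sum_j\pi_{ij}x_j, \tag{10}
$$

which integrates to

$$
\Sigma_i(t)x_i(t)=e^{-\lambda_i(t-s)}\Sigma_i(s)x_i(s)+\int_s^te^{-\lambda_i(t-\tau)}\sum_j\pi_{ij}x_j\,d\tau. \tag{11}
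$$

Also from (6), completing the square and using (4),

$$
\begin{aligned}
\dot V_i&=-\lambda_iV_i+\sum_j\big(2x_i^\top\pi_{ij}x_j-\|\pi_{ij}x_i\|^2\big)\\
&=-\lambda_iV_i+\sum_j\|\pi_{ij}x_j\|^2-w_i.
\end{aligned} \tag{12}
$$

We use induction on $i$. The leader satisfies (9) with $C_1=0$. Let $i$ be a follower with $\Lambda_i>\rho$. Each neighbor $j$ has $j<i$ and $\Lambda_j\ge\Lambda_i>\rho$. With $K:=\sum_jC_j$, the induction hypothesis gives

$$
\sum_j\|x_j(\tau)\|\le Ke^{-\rho(\tau-s)}\|x(s)\|,\qquad\tau\ge s\ge t_0. \tag{13}
$$

Integrate (12), using $V_i\ge0$ and (13) with $s=t_0$. For every $t\ge t_0$,

$$
\int_{t_0}^tw_i\,d\tau\le V_i(t_0)+\int_{t_0}^t\sum_j\|x_j\|^2d\tau\le r^3+\frac{K^2r^2}{2\rho}=:B.
$$

Lemma 1 now gives (7). Substituting (7) and (13) into (11), and using $\lambda_i>\rho$, we get

$$
\|x_i(t)\|\le\overline m_i\Big(\frac1{\underline m_i}+\frac{K}{\lambda_i-\rho}\Big)e^{-\rho(t-s)}\|x(s)\|.
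$$

This is (9), and none of the constants depends on $t_0$ or on the particular solution. ∎

**Remark 2.** Suppose that $x_j\equiv0$ for all $j\in\mathcal N_i$, as for every follower in a star graph. Then (12) gives $\dot V_i\le-\lambda_iV_i$, which yields the estimate with exponent $\lambda_i/2$ in [1, Eq. (21)]. Identity (11) gives more:

$$
x_i(t)=e^{-\lambda_i(t-s)}M_i(t)M_i(s)^{-1}x_i(s). \tag{14}
$$

By (7), a nonzero error then decays with exponent exactly $\lambda_i$.

**Remark 3.** The estimates at time $t$ use the solution only on $[t_0,t]$, so they hold up to any first collision between neighbors. Take $\rho<\min_k\lambda_k$ and $C:=\max_kC_k$. If the initial data also satisfy $\|x(t_0)\|<d/(2C)$, then $\|p_{ij}(t)\|\ge d-2C\|x(t_0)\|>0$ on every edge. Since the errors and gains are bounded, the solution continues for all time. Assumption 2 is therefore automatic near the equilibrium.

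## V. Second-Order Double Integrator Dynamics

Theorem 2 of [1] extends the controller to double integrators and is stated for arbitrary positive damping gains. It does not hold in that generality, as the following example shows. Nothing in Section IV depends on this section.

For $n=2$, the closed loop [1, Eq. (28)] is $\ddot x+k\dot x+M_2\pi_{21}x=0$, together with (3). Take $\lambda_2=1$, $k=\tfrac12$ and $p_{21}^\star=(\cos t,\sin t,0)^\top$. The desired velocity and acceleration are bounded. Assumption 1 holds because $Q_2^\star$ has mean $\operatorname{diag}(\tfrac12,\tfrac12,1)$ over each period. Put

$$
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad E=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad S=\frac15\begin{bmatrix}2&1\\1&3\end{bmatrix},\quad R(t)=e^{tJ},
$$

and let $M_2(0)=\operatorname{blkdiag}(S^{-1},1)$.

Along $x\equiv0$, the horizontal block of $\pi_{21}$ is $RER^\top$. Since $JS-SJ=E-S$, we have $\Sigma_2=\operatorname{blkdiag}(RSR^\top,1)$. The horizontal part of the linearized error equation is therefore

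$$
\ddot z+\tfrac12\dot z+RS^{-1}ER^\top z=0.
$$

It has a nonzero solution $z=e^{\sigma t}R(t)\xi$ whenever the determinant of $(\sigma I+J)^2+\tfrac12(\sigma I+J)+S^{-1}E$ vanishes. This determinant is

$$
\big(\sigma^2+\tfrac12\sigma\big)^2-1+\big(2\sigma+\tfrac12\big)\big(2\sigma+\tfrac32\big).
$$

It equals $-\tfrac14$ at $\sigma=0$ and tends to $+\infty$, so it has a positive root, and the linearization has an unbounded solution. A local exponential stability estimate would pass to the linearization by differentiating the flow with respect to the initial error. Hence no such estimate holds.

The proof in [1] introduces further inequalities on the gains, which this example violates. No claim is made here about that restricted version.

## VI. Examples

We return to single integrators and show that neither Assumption 3 nor the dependence of $C_i$ on $r$ can be omitted from Theorem 1. Let $n=2$, $\lambda_2=1$, $M_2(t_0)=I$, and

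$$
p_{21}^\star(t)=\ell(t)(\cos t,\sin t,0)^\top,\qquad x_2(t_0)=(0,0,a)^\top,
$$

with $\ell(t)>0$ and $a>0$. Assumption 1 holds as in Section V.

Formulas (5) and (14) do not use Assumption 3. The first gives $I\preceq M_2(t)\preceq e^{t-t_0}I$. The second then shows that the third coordinate of $p_{21}(t)$ is at least $ae^{-(t-t_0)}$, so Assumption 2 holds. Finally, (2) gives

$$
\|\dot x_2(t)\|\le e^{t-t_0}\ell(t).
$$

### A. A shrinking desired formation

Let $\ell(t)=e^{-2t}$. The path of $x_2$ has total length at most $e^{-2t_0}$. For $a=2e^{-2t_0}$, which is arbitrarily small when $t_0$ is large, the error does not tend to zero. Thus even local uniform exponential stability fails without Assumption 3.

### B. Large initial errors

Let $\ell\equiv1$ and $t_0=0$, so that Assumptions 1–3 hold. Then $\|x_2(t)\|\ge a-e^t$. If (9) held with one constant $C_2$ for all $a$, dividing by $a$ and letting $a\to\infty$ would give $1\le C_2e^{-\rho t}$ for every $t$, which is impossible. The constant must therefore depend on the size of the initial error, although the rate does not. Jenkins *et al.* [12] describe the same phenomenon in adaptive control when excitation is imposed only on the reference.

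## VII. Conclusions

The main theorem of [1] has an elementary proof under the hypotheses used there: desired bearings that are PE, desired edge lengths bounded away from zero, and well-defined measured bearings. Decay of a follower's neighbors makes its bearing mismatch integrable. This bounds its gain, and the bounded gain gives its own decay. A single induction then covers every acyclic leader-follower graph of single integrators, at any rate below the smallest forgetting parameter.
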